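# Rate-Optimal Goodness-of-Fit Tests for Gaussian Graphical Models with Arbitrary Null Graphs via Locally Stationary Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Li, Tian and Huang constructed an exact Monte Carlo goodness-of-fit test for Gaussian graphical models. They proved its rate-optimality for clique-star null graphs and left general graphs open. We develop a power theory that applies to every null graph, with no bound on the maximum degree and no mixing assumption on the sampler. It covers every missing edge with at least one endpoint of degree at most a fixed fraction, below one half, of the effective sample size. Against well-conditioned dense alternatives, we obtain a finite-sample guarantee at the rate $\sqrt{p/n}$ for every ratio $p/n$, with a matching lower bound when a constant fraction of all pairs is covered. For graphs with $O(p)$ edges, this gives the minimax rate for the full Frobenius norm of the omitted partial correlations, even when some degrees exceed $n$. Against strong alternatives, we obtain the exact detection threshold, with no restriction on $(\log p)/n$, provided that enough nodes have degree $o(n)$.

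## 1 Introduction

A Gaussian graphical model (GGM) expresses conditional independence through zeros of the precision matrix. For a graph $G_0$ on $[p]=\{1,\dots,p\}$, the model is
$$
\mathcal M_{G_0}=\{\mathbf N_p(\mu,\Omega^{-1}):\ \Omega\succ0,\ \omega_{ij}=0\text{ for all distinct non-adjacent }i,j\}.
$$
This paper studies the power of exact tests of this model.

### 1.1 Motivation

The Monte Carlo goodness-of-fit (MC-GoF) test of Lin et al. (2023) compares the data with copies produced by repeatedly rotating regression residuals. It has valid level for every graph. Its power theory, however, assumes that $G_0$ is *clique-star shaped*: a clique is joined to each of $q$ mutually non-adjacent nodes. For these graphs, Lin et al. prove the rate $\sqrt{q/n}$ against dense alternatives when $q/n\to\gamma\in(0,\infty)$. They also show that one conditional correlation of size $16\sqrt{(\log q)/n}$ is detected when $\log q=o(n)$.

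On a clique-star graph, one sweep of the sampler makes the residual directions independent, and the problem reduces to testing a correlation matrix. Already on a path or a lattice, the updates interact and the law of a copy is not explicit. Lin et al. pose the extension to general graphs as an open problem in their Section 7.

### 1.2 Problem formulation

The rows of $\mathbf X\in\mathbb R^{n\times p}$ are i.i.d. from $P=\mathbf N_p(\mu,\Omega^{-1})$, and we test $H_0:P\in\mathcal M_{G_0}$.

Let $\mathcal H$ be the set of nodes adjacent to all other nodes; it is usually empty. Put
$$
\mathcal C=[p]\setminus\mathcal H,\qquad q=|\mathcal C|,\qquad n_0=n-1-|\mathcal H|.
$$
Let the columns of $\mathbf O$ be an orthonormal basis of the orthogonal complement of the column space of $[\mathbf 1_n,\mathbf X_{\mathcal H}]$. Given $\mathbf X_{\mathcal H}$, the matrix $\mathbf W=\mathbf O^\top\mathbf X_{\mathcal C}$ has $n_0$ i.i.d. rows from $\mathbf N_q(0,\Sigma)$, where $\Sigma=\Omega_{\mathcal C}^{-1}$. The null hypothesis holds exactly when this law belongs to $\mathcal M_G$, where $G$ is the graph induced on $\mathcal C$. We identify $\mathcal C$ with $[q]$ and work with $\mathbf W$ and $G$.

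Write $N_i$ for the neighbourhood of $i$ in $G$, and put $d_i=|N_i|$ and $B_i=[q]\setminus(N_i\cup\{i\})$. Fix any $\tau\in(0,1/2)$. Call $i$ *light* if $d_i\le\tau n_0$, and *heavy* otherwise. The *tested pairs* are
$$
\mathcal S=\{(i,j):\ i\text{ light},\ j\in B_i\},\qquad m=|\mathcal S|.
$$
The node $j$ and the neighbours of $i$ may have any degree.

### 1.3 Main contributions

1. Section 2 shows that the copies are locally stationary under every Gaussian population, whether or not the chain mixes.
2. Section 3 introduces a statistic for dense alternatives whose value on the copies is controlled by local stationarity alone.
3. Section 4 proves the power guarantees and lower bounds summarised in Table 1.

**Table 1.** Power theory for MC-GoF tests.

| Aspect | Lin et al. (2023) | This paper |
|---|---|---|
| Reduced null graph $G$ | No edges | Arbitrary, with signal measured on $\mathcal S$ |
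| Dense guarantee | Asymptotic, $q/n\to\gamma$ | Finite-sample, any $q/n_0$ |
| Dense lower bound | $q/n$ bounded | Any $q/n_0$ |
| Strong alternatives | Rate only, $\log q=o(n)$ | Exact threshold, any $(\log q)/n_0$ |

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Sampling Exchangeable Copies

The input is a matrix $\mathbf Y$ with $s$ i.i.d. rows from $\mathbf N_q(0,\Sigma)$ and a nonempty set $\mathcal T\subseteq[q]$. We assume $\nu_i:=s-d_i\ge2$ for $i\in\mathcal T$.

### 2.1 Residual rotation

For $y\in\mathbb R^{s\times q}$, regress the column $y_i$ on $y_{N_i}$ without intercept. Denote the residual by $r_i$ and its direction by $u_i=r_i/|r_i|$. Let $\mathcal F_i$ be the $\sigma$-field generated by $y_{-i}$, $y_i-r_i$ and $|r_i|$.

The residual rotation $K_i$ of Lin et al. keeps these three quantities fixed. It redraws $u_i$ uniformly from the unit sphere of the $\nu_i$-dimensional space $\operatorname{span}(y_{N_i})^\perp$. Under any null law $\pi$ of $\mathbf Y$, this is the conditional law of $u_i$ given $\mathcal F_i$. Hence $K_i$ is conditional expectation given $\mathcal F_i$ in $L^2(\pi)$, and it is reversible for $\pi$.

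### 2.2 Locally stationary copies from Markov chains

We use the parallel method of Besag and Clifford (1989) with a random scan.

**Algorithm 1** (input: $\mathbf Y$, $\mathcal T$, positive integers $L,M$). A *run* draws $t$ uniformly from $\{0,\dots,L|\mathcal T|-1\}$ and performs $t$ rotations at independent uniform nodes of $\mathcal T$.

- **Step 1.** Perform one run from $\mathbf Y$ to obtain $\mathbf Y^{\rm hub}$.
- **Step 2.** Perform $M$ independent runs from $\mathbf Y^{\rm hub}$ to obtain $\widetilde{\mathbf Y}^{(1)},\dots,\widetilde{\mathbf Y}^{(M)}$.

For a law $Q$ on $\mathbb R^{s\times q}$, define
$$
I_i(Q)=\mathrm{KL}(Q\,\|\,QK_i),\qquad I(Q)=\sum_{i\in\mathcal T}I_i(Q).
$$
Also put $\mathcal K=\inf\mathrm{KL}(\mathbf N_q(0,\Sigma)\,\|\,P_0)$, where the infimum is over centred $P_0\in\mathcal M_G$.

**Proposition 1.** *Under $H_0$, the matrices $\mathbf Y,\widetilde{\mathbf Y}^{(1)},\dots,\widetilde{\mathbf Y}^{(M)}$ are exchangeable. For every $\Sigma$, each copy agrees with $\mathbf Y$ in the columns outside $\mathcal T$, and its law $Q$ satisfies $I(Q)\le s\mathcal K/L$.*

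## 3 Goodness-of-Fit Tests

### 3.1 Construction of p-values

For any statistic $T$, Proposition 1 shows that
$$
\mathrm{pVal}=\frac1{M+1}\Big(1+\sum_{l=1}^M\mathbf 1\{T(\widetilde{\mathbf Y}^{(l)})\ge T(\mathbf Y)\}\Big)
$$
is a valid p-value. We set it to $1$ if $\mathcal T$ is empty. Both $T$ and $\mathcal T$ may depend on randomness independent of $\mathbf Y$.

### 3.2 Choice of test statistic

**The dense test.** Put $n_1=\lfloor(1+2\tau)n_0/4\rfloor$ and $n_2=n_0-2n_1$. Split the rows of $\mathbf W$ into blocks $\mathbf U,\mathbf V,\mathbf Y$ of sizes $n_1,n_2,n_1$, and let $\widehat\Sigma=\mathbf V^\top\mathbf V/n_2$.

For light $i$, define $\hat\theta_i\in\mathbb R^q$ as follows. Its $i$th entry is $1$, its entries on $N_i$ are minus the least squares coefficients of $\mathbf U_i$ on $\mathbf U_{N_i}$, and its other entries are zero.

Form $\mathcal T$ by retaining each light node independently with probability $1/2$. For $i\in\mathcal T$, define $z_i(y)\in\mathbb R^q$ and the statistic $T_D$ by
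$$
z_{ij}(y)=\frac{\langle u_i,y_j\rangle}{\sqrt{n_1}}\mathbf 1\{j\notin\mathcal T\},\qquad
T_D(y)=\Big|\sum_{i\in\mathcal T}\hat\theta_i^\top\widehat\Sigma\,z_i(y)\Big|.
$$
Apply Algorithm 1 to $\mathbf Y$ and compute the p-value. Do this for $k$ independent draws of $\mathcal T$, and reject if some p-value is at most $\alpha/k$.

Each residual is compared only with columns that the sampler never moves. This lets us bound $T_D$ on the copies without knowing their covariance. The absolute value lets us use anti-concentration on the observed data, where heavy nodes obstruct a variance bound.

**The strong test.** Apply Algorithm 1 to $\mathbf Y=\mathbf W$, with $\mathcal T$ the set of all light nodes. Let $\hat\rho_{ij}(y)$ be the cosine between the residuals of $y_i$ and $y_j$ on $y_{N_i}$. Use
$$
T_S(y)=\max_{(i,j)\in\mathcal S}(n_0-d_i-1)\log\frac1{1-\hat\rho_{ij}(y)^2},
$$
and reject if the p-value is at most $\alpha$.

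Both tests have level at most $\alpha$ on all of $\mathcal M_{G_0}$, with no eigenvalue assumption.

## 4 Power Analysis

### 4.1 Setup and framework

**Condition 1.** *$n_0\ge20/(1-2\tau)$ and $m\ge1$.*

For $Z\sim\mathbf N_q(0,\Sigma)$ and $(i,j)\in\mathcal S$, let $\rho_{ij}=\operatorname{cor}(Z_i,Z_j\mid Z_{N_i})$. We measure the deviation from the null by
$$
D_F^2=\sum_{(i,j)\in\mathcal S}\rho_{ij}^2,\qquad
D_S=\max_{(i,j)\in\mathcal S}(n_0-d_i)\log\frac1{1-\rho_{ij}^2}.
$$
For a clique-star graph, all $d_i$ vanish and $D_F$ is exactly the quantity $D(\Omega_{\mathcal C},F)$ of Lin et al. In general, under a bounded condition number, $D_F$ is equivalent to the Frobenius norm of the omitted partial correlations having a light endpoint (Lemma 3).

Fix $\kappa>1$ and define
$$
\Theta_1(b)=\Big\{\Omega:\ D_F^2\ge\frac{bq}{n_0},\ \frac{\lambda_{\max}(\Omega_{\mathcal C})}{\lambda_{\min}(\Omega_{\mathcal C})}\le\kappa\Big\},\qquad
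\Theta_2(b)=\{\Omega:\ D_S\ge b\log m\}.
$$
With $d_{\max}=\max_id_i$, put $\Lambda=1+\min\{d_{\max}/n_0,\ q/n_0^2\}$. This factor affects only the length of the chains.

### 4.2 Theoretical results

**Dense alternatives.**

**Theorem 1.** *Let $G_0$ be any graph satisfying Condition 1.*

*(a) There is a constant $C=C(\tau,\kappa)$ with the following property. If $b\ge1$, $\Omega\in\Theta_1(b)$, $M\ge2k/\alpha$ and $L\ge b\Lambda\mathcal K/D_F^2$, then the dense test has power at least*
$$
1-(6/7)^k-Ck\alpha^{-1}b^{-1/6}.
$$
*Any $L\ge\Lambda n_0\log\kappa$ meets the requirement throughout $\Theta_1(b)$.*

*(b) Suppose $m\ge\zeta q^2$ with $\zeta>0$, and let $0<\alpha<\beta<1$. There is $b=b(\zeta,\kappa,\beta-\alpha)>0$ such that every level-$\alpha$ test based on $\mathbf X$ has power less than $\beta$ at some population with $\Omega\in\Theta_1(b)$.*

For many graphs, the distinction between light and heavy nodes disappears from the conclusion. Let
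$$
\Delta^2=\sum_{i=1}^q\sum_{j\in B_i}\frac{\omega_{ij}^2}{\omega_{ii}\omega_{jj}}
$$
be the sum of *all* squared partial correlations omitted by the null graph.

**Corollary 1.** *Suppose Condition 1 holds and at most $aq/n_0$ heavy nodes have a heavy non-neighbour. For every $\epsilon>0$ there are $b,k$, depending only on $(\epsilon,\alpha,a,\tau,\kappa)$, with the following property. If $M\ge2k/\alpha$ and $L\ge\Lambda n_0\log\kappa$, the dense test has power at least $1-\epsilon$ whenever $\Delta^2\ge bq/n_0$ and $\Omega_{\mathcal C}$ has condition number at most $\kappa$. If also $m\ge\zeta q^2$, the minimax separation rate in $\Delta$ is $\sqrt{q/n_0}$.*

The assumption on heavy nodes holds if there are none, or if they form a clique of any size. It also holds whenever $G$ has $O(q)$ edges, since there are then $O(q/n_0)$ heavy nodes. In this last case, $m\ge q^2/2$ once $q$ and $n_0$ are large. Thus the corollary covers trees, planar graphs and sparse scale-free graphs, whatever their maximum degree.

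**Strong alternatives.**

**Theorem 2.** *Suppose $n_0\to\infty$ and $m\to\infty$, and fix $\alpha,\eta\in(0,1)$.*

*(a) Along any sequence with $\Omega\in\Theta_2(2+\eta)$, $M\ge2/\alpha$ and $n_0\mathcal K/L=o(\log m)$, the power of the strong test tends to one.*

*(b) Suppose some $\mathcal S'\subseteq\mathcal S$ satisfies $|\mathcal S'|=m^{1-o(1)}$ and $\max_{(i,j)\in\mathcal S'}d_i=o(n_0)$. Then, with the supremum over all level-$\alpha$ tests,*
$$
\limsup\ \sup_\phi\ \inf_{\Omega\in\Theta_2(2-\eta)}\mathbb E\phi\le\alpha .
$$

For clique-star graphs, the threshold is $\max\rho_{ij}^2=1-q^{-(4+o(1))/n_0}$. When $\log q=o(n_0)$, this reads $\max|\rho_{ij}|\sim2\sqrt{(\log q)/n_0}$.

**Union alternative.** Run both tests at level $\alpha/2$, and reject if either rejects.

**Theorem 3.** *Suppose $n_0,m\to\infty$, and fix $\alpha,\epsilon,\eta\in(0,1)$. There are constants $b,k$ such that the combined test has lower limiting power at least $1-\epsilon$ along every sequence in $\Theta_1(b)\cup\Theta_2(2+\eta)$, provided that $M\ge4k/\alpha$ and $L\ge n_0\max\{\Lambda\log\kappa,\mathcal K\}$.*

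**Remark 1 (Length of the chains).** Let $\Omega^\circ$ be obtained from $\Omega_{\mathcal C}$ by setting its non-edge entries to zero. If $\Omega^\circ\succeq c\,\Omega_{\mathcal C}$ for a constant $c>0$ and the condition number is bounded, then $\mathcal K=O(\Delta^2)$. In Corollary 1 it then suffices to take $L$ of order $\Lambda$. This is a bounded number of sweeps if $d_{\max}=O(n_0)$ or $q=O(n_0^2)$.

**Remark 2 (Deterministic scan).** The guarantees also hold, up to an arbitrarily small error, for the deterministic scan of Lin et al. with sufficiently large $L$. Here we have no explicit bound on $L$ in general. For clique-star graphs, $L=1$ suffices.

**Remark 3 (Scope).** Some restriction to low-degree endpoints is unavoidable for residual rotation tests. A node with $d_i\ge n_0$ cannot be moved. If every missing edge joins two such nodes, all rotations are reversible for the true law, so every statistic has power at most $\alpha$. Theorem 1 reaches this limit on the degree up to a factor arbitrarily close to two.

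Theorem 1(b) also shows that the effective sample size is $n_0$. The rates of Lin et al., which are written with $n$, should therefore be read with $n_0\asymp n$.

## 5 Discussion

Residual rotation yields exact and rate-optimal tests far beyond clique-star graphs, and no mixing estimate is needed to prove this.

Several questions remain. Our dense statistic uses sample splitting, and we do not prove that the SRC or $\mathrm F_\Sigma$ statistics of Lin et al. are optimal on general graphs. Missing edges whose smaller endpoint degree lies between $n_0/2$ and $n_0$ are not covered. The constants in Theorem 1 are not optimised, and we have not studied numerical performance.

# Appendix

## Notation

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $e_i$ for the coordinate vectors. Constants in $\lesssim$ and $\asymp$ depend only on $\tau$ and $\kappa$. All laws of data and copies are absolutely continuous, so the regressions have full rank and nonzero residuals almost surely.

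## A Connections with existing works

**Tests of a given graph.** The closest work is Lin et al. (2023), from which we take the residual rotation and the testing framework. Verzelen and Villers (2009) combine nodewise $F$-tests by a Bonferroni correction. Our $T_S$ is a variant of their statistic, and the new part of Theorem 2(a) is the control of the copies. Le et al. (2022) and Zhai et al. (2026) use maximum-type statistics with asymptotic calibration and require maximum degree $o(\sqrt n)$. Qiu and Guo (2024) find detection boundaries for sparse signals in a sub-block of a precision matrix. These results do not give the dense rate for a general null graph.

**The graph without edges.** For identity covariance and complete independence, the dense rate is due to Cai and Ma (2013) and Leung and Shao (2017), respectively. The null limit of the largest sample correlation, which contains the constant $2$, is studied by Cai and Jiang (2011). Our lower bounds use the standard second moment method, as do those of Cai and Ma and of Lin et al.

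**Chains that have not mixed.** The entropy argument in Proposition 1 is adapted from Liu et al. (2024), who introduced locally stationary distributions; see also Balasubramanian et al. (2022). Dombowsky et al. (2026) study the power of Besag–Clifford procedures through mixing times. Pairing estimates from independent subsamples, as in $T_D$, is also an established device; see Kim and Ramdas (2024).

## B Proofs

### B.1 Properties of the copies

*Proof of Proposition 1.* Put $\bar K=|\mathcal T|^{-1}\sum_{i\in\mathcal T}K_i$. A run has kernel $R=(L|\mathcal T|)^{-1}\sum_{t<L|\mathcal T|}\bar K^t$, which is reversible for each null law $\pi$. Under $H_0$, the data and the copies are therefore i.i.d. given $\mathbf Y^{\rm hub}$. Columns outside $\mathcal T$ are never changed.

For any law $Q'\ll\pi$, the law $Q'K_i$ agrees with $Q'$ on $\mathcal F_i$ and has the same conditional law given $\mathcal F_i$ as $\pi$. The chain rule gives
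$$
\mathrm{KL}(Q'\|\pi)=\mathrm{KL}(Q'K_i\|\pi)+I_i(Q').
$$
Let $Q_0$ be the law of $\mathbf Y^{\rm hub}$, and put $Q_t=Q_0\bar K^t$. By convexity,
$$
\mathrm{KL}(Q_{t+1}\|\pi)\le\mathrm{KL}(Q_t\|\pi)-I(Q_t)/|\mathcal T|.
$$
The functional $I$ is convex because relative entropy is jointly convex. Summing over $t<L|\mathcal T|$ therefore gives $I(Q_0R)\le\mathrm{KL}(Q_0\|\pi)/L$. For $\pi=P_0^{\otimes s}$, data processing bounds the numerator by $s\,\mathrm{KL}(\mathbf N_q(0,\Sigma)\|P_0)$. Take the infimum over $P_0$. ∎

For any threshold $t$ and any $M\ge2/\alpha'$, we have
$$
\mathbb P(\mathrm{pVal}>\alpha')\le\mathbb P(T(\mathbf Y)\le t)+\frac2{\alpha'}\mathbb P\big(T(\widetilde{\mathbf Y}^{(1)})>t\big).\tag{B.1}
$$
Indeed, if $T(\mathbf Y)>t$ and $\mathrm{pVal}>\alpha'$, then more than $\alpha'M/2$ copies have statistic above $t$. Markov's inequality gives (B.1).

In the next two lemmas, $y\sim Q$, $I_i=I_i(Q)$ and $I=I(Q)<\infty$. Let $J_i$ be the relative entropy of the conditional law of $u_i$ given $\mathcal F_i$ with respect to the uniform law. Then $\mathbb EJ_i=I_i$.

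**Lemma 1.** *For $i\in\mathcal T$ and any $\mathcal F_i$-measurable vector $w$,*
$$
\mathbb E[\langle u_i,w\rangle\mid\mathcal F_i]\le|w|\sqrt{2J_i/\nu_i},\qquad
\mathbb E[\langle u_i,w\rangle^2\mid\mathcal F_i]\le4|w|^2(1+J_i)/\nu_i .
$$
*For every event $E$ and $\lambda>0$, we have $\lambda Q(E)\le I_i+e^\lambda(QK_i)(E)$.*

*Proof.* Use the entropy inequality $\mathbb E_{Q_1}f\le\mathrm{KL}(Q_1\|Q_2)+\log\mathbb E_{Q_2}e^f$. Under the uniform law, $\langle u_i,w\rangle$ is symmetric, and its even moments are at most those of $\mathbf N(0,|w|^2/\nu_i)$. For $w\ne0$, the uniform law therefore gives
$$
\mathbb Ee^{\lambda\langle u_i,w\rangle}\le e^{\lambda^2|w|^2/(2\nu_i)},\qquad
\mathbb Ee^{\nu_i\langle u_i,w\rangle^2/(4|w|^2)}\le\sqrt2 .
$$
These imply the first two claims, after optimising over $\lambda$ in the first. For the last claim, take $f=\lambda\mathbf 1_E$. ∎

**Lemma 2.** *Let $\Gamma$ be a fixed positive semidefinite matrix indexed by $\mathcal T$. Put $\bar d=1+\max_{i\in\mathcal T}d_i$ and $\nu=\min_{i\in\mathcal T}\nu_i$. For an absolute constant $C$,*
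$$
x:=\mathbb E\sum_{i,l\in\mathcal T}\Gamma_{il}\langle u_i,u_l\rangle\le C\big(\bar d\operatorname{tr}\Gamma+\|\Gamma\|\,I/\nu\big).
$$

*Proof.* Since $|\Gamma_{il}|\le(\Gamma_{ii}+\Gamma_{ll})/2$, the equal and adjacent pairs contribute at most $x_0:=\bar d\operatorname{tr}\Gamma$.

The other pairs contribute $\sum_i\mathbb E\langle u_i,h_i\rangle$, where $h_i=\sum_{l\in\mathcal T\cap B_i}\Gamma_{il}u_l$. For $l\in B_i$, the vector $u_l$ does not involve $y_i$. Hence $h_i$ is $\mathcal F_i$-measurable. Lemma 1 and Cauchy–Schwarz bound this contribution by $(2I/\nu)^{1/2}(\sum_i\mathbb E|h_i|^2)^{1/2}$.

Let $\mathbf u$ have columns $u_i$. Write $h_i$ as the sum over all $l\in\mathcal T$ minus at most $\bar d$ terms. This gives
$$
\sum_i|h_i|^2\le2\operatorname{tr}(\mathbf u\Gamma^2\mathbf u^\top)+2\bar d\|\Gamma\|_F^2\le2\|\Gamma\|\big(\operatorname{tr}(\mathbf u\Gamma\mathbf u^\top)+x_0\big).
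$$
Thus $x\le x_0+2\{\|\Gamma\|I(x+x_0)/\nu\}^{1/2}$, which implies the claim. ∎

### B.2 Metric of deviation and regression errors

Sections B.2 and B.3 concern the dense test, so $s=n_1$. Condition 1 gives $\nu_i\ge4$ and $\nu_i\asymp n_1\asymp n_2\asymp n_0$ for light $i$. The test, $D_F$ and $\mathcal K$ are invariant under a common rescaling of the variables. We may therefore assume that the spectrum of $\Sigma$ lies in $[1/\kappa,1]$.

For light $i$, let $\theta_i^\top Z$ be the population residual of $Z_i$ on $Z_{N_i}$. Put $\sigma_i^2=\operatorname{Var}(Z_i\mid Z_{N_i})$ and $c_i=\operatorname{Cov}(Z_{B_i},Z_i\mid Z_{N_i})$. Define
$$
\theta_i^0=\Omega_{\mathcal C}e_i/\omega_{ii},\qquad\theta_i^1=\theta_i-\theta_i^0,\qquad\delta^2=\sum_{i\text{ light}}|c_i|^2 .
$$
Both $\Sigma\theta_i^0$ and $\Sigma\theta_i^1$ vanish on $N_i$, and $\Sigma\theta_i$ equals $c_i$ on $B_i$. The matrix with columns $\theta_i^0$ has operator norm at most $\kappa$.

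**Lemma 3.** *We have $\sigma_i\asymp1$, $|\theta_i|\lesssim1$, $|\theta_i^1|\lesssim|c_i|\le1$ and $|c_i|\asymp|\Omega_{B_i,i}|$. Moreover, $D_F\asymp\delta$.*

*Proof.* The conditional covariance of $(Z_i,Z_{B_i})$ given $Z_{N_i}$ is the inverse of a principal submatrix of $\Omega_{\mathcal C}$. Its spectrum lies in $[1/\kappa,1]$. This gives $\sigma_i\asymp1$, $|c_i|\le1$ and $D_F\asymp\delta$. Also $|\theta_i|^2\le\kappa\sigma_i^2$.

Let $\Psi_i$ be the $B_i$ block of this conditional covariance. The inverse relation gives $\omega_{ii}c_i=-\Psi_i\Omega_{B_i,i}$, so $|c_i|\asymp|\Omega_{B_i,i}|$. Finally, $Z^\top\theta_i^1$ is the residual of $-Z_{B_i}^\top\Omega_{B_i,i}/\omega_{ii}$ on $Z_{N_i}$. Its variance is at most $|\Omega_{B_i,i}|^2$, so $|\theta_i^1|\lesssim|c_i|$. ∎

For $a\in\{0,1\}$, let $\xi_i^a=(\mathbf U_{N_i}^\top\mathbf U_{N_i})^{-1}\mathbf U_{N_i}^\top\mathbf U\theta_i^a$, extended by zero outside $N_i$. Then
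$$
\hat\theta_i=\theta_i-\xi_i^0-\xi_i^1.\tag{B.2}
$$

**Lemma 4.** *For fixed vectors $v,v_i\in\mathbb R^q$, with sums over light nodes,*
$$
\text{(a)}\ \ \mathbb E(v^\top\xi_i^1)^2\lesssim\frac{|c_i|^2|v_{N_i}|^2}{n_0},\qquad
\text{(b)}\ \ \mathbb E\Big(\sum_iv_i^\top\xi_i^0\Big)^2\lesssim\frac1{n_0}\sum_i|(v_i)_{N_i}|^2 .
$$

*Proof.* Nodes with $d_i=0$ contribute nothing. For a standard Wishart matrix $\mathbf S$ of dimension $d_i$ with $n_1$ degrees of freedom, we have (von Rosen, 1988)
$$
\mathbb E\mathbf S^{-1}=\frac{\mathbf I}{\nu_i-1},\qquad
\mathbb E\mathbf S^{-2}=\frac{(n_1-1)\,\mathbf I}{\nu_i(\nu_i-1)(\nu_i-3)}.\tag{B.3}
$$

(a) The vector $\mathbf U\theta_i^1$ is independent of $\mathbf U_{N_i}$. Hence $(\xi_i^1)_{N_i}$ is centred with covariance $\operatorname{Var}(Z^\top\theta_i^1)(\Sigma_{N_iN_i})^{-1}/(\nu_i-1)$. Apply Lemma 3.

(b) We use the Gaussian divergence inequality (Nualart, 2006, Proposition 1.3.1). For a standard Gaussian array $\mathbf G$ and a vector field $F$ in the Gaussian Sobolev space $W^{1,2}$, it states that
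$$
\mathbb E(\langle\mathbf G,F\rangle-\operatorname{div}F)^2\le\mathbb E\|F\|_F^2+\mathbb E\|\nabla F\|_F^2 .
$$
Write $\mathbf U=\mathbf G\Sigma^{1/2}$, and put
$$
w_i=\Sigma^{1/2}\theta_i^0,\qquad f_i=\mathbf U_{N_i}(\mathbf U_{N_i}^\top\mathbf U_{N_i})^{-1}(v_i)_{N_i},\qquad F=\sum_if_iw_i^\top .
$$
Then $\sum_iv_i^\top\xi_i^0=\langle\mathbf G,F\rangle$. Moving a row of $\mathbf G$ in the direction $w_i$ changes only the column $\mathbf U_i$, so it leaves $f_i$ fixed. Hence $\operatorname{div}F=0$. The matrix with columns $w_i$ has bounded operator norm, so it remains to show
$$
\mathbb E|f_i|^2+\mathbb E\|\nabla f_i\|_F^2\lesssim|(v_i)_{N_i}|^2/n_0.\tag{B.4}
$$

The matrix $\mathbf H=\mathbf U_{N_i}(\Sigma_{N_iN_i})^{-1/2}$ equals $\mathbf G$ times a matrix with orthonormal columns. We may therefore compute the gradient norm with respect to $\mathbf H$. With $\mathbf S=\mathbf H^\top\mathbf H$ and $\tilde v=(\Sigma_{N_iN_i})^{-1/2}(v_i)_{N_i}$, we have $f_i=\mathbf H\mathbf S^{-1}\tilde v$ and
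$$
\mathrm df_i=(\mathbf I-\mathbf H\mathbf S^{-1}\mathbf H^\top)(\mathrm d\mathbf H)\mathbf S^{-1}\tilde v-\mathbf H\mathbf S^{-1}(\mathrm d\mathbf H)^\top f_i .
$$
The two terms are orthogonal. Hence
$$
|f_i|^2=\tilde v^\top\mathbf S^{-1}\tilde v,\qquad
\|\nabla f_i\|_F^2=\nu_i\,\tilde v^\top\mathbf S^{-2}\tilde v+(\operatorname{tr}\mathbf S^{-1})\,\tilde v^\top\mathbf S^{-1}\tilde v .
$$
Rotation invariance and $(\operatorname{tr}\mathbf S^{-1})^2\le d_i\operatorname{tr}\mathbf S^{-2}$ bound the mean of the second expression by $n_1|\tilde v|^2\,\mathbb E\operatorname{tr}\mathbf S^{-2}/d_i$. Now (B.3) gives (B.4).

Finally, $f_i$ is smooth outside an algebraic set of codimension at least two. It is thus absolutely continuous on almost every coordinate line, and (B.4) shows that it belongs to $W^{1,2}$. ∎

### B.3 Proof for dense alternatives

Assume the hypotheses of Theorem 1(a). By Lemma 3,
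$$
q/n_0\lesssim\delta^2/b.\tag{B.5}
$$
Since $\delta^2\le q$, this also gives $b\lesssim n_0$.

Fix $\mathcal T$. Let $\mu_i\in\mathbb R^q$ equal $c_i$ on $B_i\setminus\mathcal T$ and zero elsewhere. Call $\mathcal T$ *good* if $\sum_{i\in\mathcal T}|\mu_i|^2\ge\delta^2/8$. Below, sums over $i$ run over $\mathcal T$, and the random matrix $y$ is independent of $(\mathbf U,\mathbf V)$.

Put $\mathbf A=\sum_i\hat\theta_iz_i^\top$, so that $T_D=|\langle\widehat\Sigma,\mathbf A\rangle|$. By (B.2), the conditional mean of $\langle\widehat\Sigma,\mathbf A\rangle$ given $(\mathbf U,y)$ is $S=S_0-S_1-S_2$, where
$$
S_0=\sum_i\mu_i^\top z_i,\qquad S_1=\sum_i(\xi_i^0)^\top\Sigma z_i,\qquad S_2=\sum_i(\xi_i^1)^\top\Sigma z_i .
$$
Writing $\mathcal Z=\sum_i|z_i|^2$, Lemma 4 gives
$$
\mathbb E[S_1^2\mid y]\lesssim\frac{\mathcal Z}{n_0},\qquad
\mathbb E[|S_2|\mid y]\lesssim\frac1{\sqrt{n_0}}\sum_i|c_i|\,|(\Sigma z_i)_{N_i}|.\tag{B.6}
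$$

**Lemma 5 (Observed data).** *If $\mathcal T$ is good, then $\mathbb P(T_D(\mathbf Y)\le t\delta^2)\lesssim b^{-1/2}+t^{1/2}$ for all $t>0$.*

*Proof.* Take $y=\mathbf Y$, and condition on $(\mathbf Y_i,\mathbf Y_{N_i})$. In the population regression of $Z_{B_i}$ on $(Z_i,Z_{N_i})$, the coefficient of $Z_i$ is $c_i/\sigma_i^2$. Also $|r_i|=\sigma_i\chi_i$, where $\chi_i$ has the chi distribution with $\nu_i$ degrees of freedom. Therefore
$$
z_i=n_1^{-1/2}(\chi_i\mu_i/\sigma_i+g_i),
$$
where $g_i$ is independent of $\chi_i$ and is centred Gaussian with covariance at most $\mathbf I$.

We have $\mathbb E\chi_i\asymp\sqrt{n_0}$ and $\operatorname{Var}\chi_i\le1$. Hence $\mathbb ES_0\gtrsim\delta^2$, and the triangle inequality gives
$$
\mathbb E|S_0-\mathbb ES_0|\lesssim n_0^{-1/2}\sum_i|\mu_i|\le\delta\sqrt{q/n_0}.
$$
The same representation gives $\mathbb E\mathcal Z\lesssim\delta^2+q^2/n_0$ and $\mathbb E|(\Sigma z_i)_{N_i}|^2\lesssim|c_i|^2+d_i/n_0\lesssim1$. By (B.5) and (B.6),
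$$
\mathbb E|S-\mathbb ES_0|\lesssim\delta\sqrt{q/n_0}+q/n_0\lesssim\delta^2b^{-1/2}.
$$
Thus $S\ge\mathbb ES_0/2\gtrsim\delta^2$ outside an event of probability $O(b^{-1/2})$.

Given $(\mathbf U,\mathbf Y)$, the variable $f=\langle\widehat\Sigma,\mathbf A\rangle$ is a quadratic polynomial in Gaussian variables, and $\mathbb E|f|\ge|S|$. Every nonzero polynomial of this kind satisfies $\mathbb P(|f|\le x)\le C(x/\mathbb E|f|)^{1/2}$ with an absolute constant $C$ (Carbery and Wright, 2001, Theorem 8). Apply this with $x=t\delta^2$. ∎

**Lemma 6 (Copies).** *Let $y\sim Q$, where $y_{\mathcal T^c}$ has the law of $\mathbf Y_{\mathcal T^c}$ and $I=I(Q)\lesssim n_0\delta^2/(b\Lambda)$. Then, for all $t>0$,*
$$
\mathbb P(T_D(y)>t\delta^2)\lesssim t^{-1}b^{-1/2}+b^{-1}.
$$

*Proof.* **Step 1: the vectors $z_i$.** Let $\mathcal G=\{\|y_{\mathcal T^c}\|\le2\sqrt{n_1}+\sqrt q\}$. The norm of a standard Gaussian $n_1\times q$ matrix exceeds $\sqrt{n_1}+\sqrt q+x$ with probability at most $e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence $\mathbb P(\mathcal G^c)\le e^{-n_1/2}\lesssim b^{-1}$. The event $\mathcal G$ belongs to every $\mathcal F_i$, $i\in\mathcal T$. On this event,
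$$
\|y_{\mathcal T^c}\|_F^2\le\min(n_1,q)\|y_{\mathcal T^c}\|^2\lesssim n_0q .
$$

For a fixed matrix $\mathbf B$ with $q$ columns, Lemma 1 applied to each row gives
$$
\mathbb E[|\mathbf Bz_i|^2\mid\mathcal F_i]\lesssim n_0^{-2}(1+J_i)\,\|y_{\mathcal T^c}\mathbf B_{\mathcal T^c}^\top\|_F^2 .
$$
The last squared norm has mean at most $n_1\|\mathbf B\|_F^2$. Taking square roots and using Cauchy–Schwarz gives the first bound below. Taking $\mathbf B=\mathbf I$ and restricting to $\mathcal G$ gives the second:
$$
\mathbb E|\mathbf Bz_i|\lesssim\|\mathbf B\|_F\sqrt{\frac{1+I_i}{n_0}},\qquad
\frac{\mathbb E[\mathcal Z\mathbf 1_{\mathcal G}]}{n_0}\lesssim\frac{q(q+I)}{n_0^2}\lesssim\frac{\delta^4}{b^2}.\tag{B.7}
$$

**Step 2: the conditional mean.** Apply (B.7) with $\mathbf B=\mu_i^\top$, and with $\mathbf B$ formed by the rows of $\Sigma$ indexed by $N_i$. The latter matrix has Frobenius norm at most $\sqrt{d_i}\le\sqrt{n_0}$. Together with (B.6), this gives
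$$
\mathbb E|S_0|+\mathbb E|S_2|\lesssim\sum_i|c_i|\sqrt{\frac{1+I_i}{n_0}}\le\delta\sqrt{\frac{q+I}{n_0}}\lesssim\frac{\delta^2}{\sqrt b}.
$$
Also $\mathbb E[S_1^2\mathbf 1_{\mathcal G}]\lesssim\delta^4/b^2$. Therefore $\mathbb E[|S|\mathbf 1_{\mathcal G}]\lesssim\delta^2b^{-1/2}$.

**Step 3: the conditional variance.** Given $(\mathbf U,y)$, the variance of $\langle\widehat\Sigma,\mathbf A\rangle$ is at most $2\|\mathbf A\|_F^2/n_2$. Write $\mathbf A=\mathbf A_0-\mathbf A_1+\mathbf A_2$, where
$$
\mathbf A_0=\sum_i\theta_i^0z_i^\top,\qquad\mathbf A_1=\sum_i\xi_i^0z_i^\top,\qquad\mathbf A_2=\sum_i\psi_iz_i^\top,\qquad\psi_i=\theta_i^1-\xi_i^1 .
$$
We have $\|\mathbf A_0\|_F^2\le\kappa^2\mathcal Z$. Lemma 4(b), applied to each entry of $\mathbf A_1$, gives
$$
\mathbb E[\|\mathbf A_1\|_F^2\mid y]\lesssim n_0^{-1}\sum_id_i|z_i|^2\le\mathcal Z .
$$
Both terms are thus controlled by (B.7).

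For $\mathbf A_2$, put $\Gamma_{il}=\mathbb E\langle\psi_i,\psi_l\rangle$. We claim that
$$
\operatorname{tr}\Gamma\lesssim\delta^2,\qquad\|\Gamma\|\lesssim\min\{\delta^2,\ d_{\max}+1\}.\tag{B.8}
$$
The bounds by $\delta^2$ follow from Lemmas 3 and 4(a). For the remaining bound, write $\psi_i=(\theta_i-\xi_i^1)-\theta_i^0$. The first vector has bounded second moment and is supported on $N_i\cup\{i\}$. Each coordinate lies in at most $d_{\max}+1$ of these sets. Together with the operator norm bound for the $\theta_i^0$, this gives $\mathbb E|\sum_ix_i\psi_i|^2\lesssim(d_{\max}+1)|x|^2$ for every $x$, proving (B.8).

Now
$$
\mathbb E[\|\mathbf A_2\|_F^2\mid y]=\sum_{i,l}\Gamma_{il}\langle z_i,z_l\rangle\le\frac{\|y_{\mathcal T^c}\|^2}{n_1}\sum_{i,l}\Gamma_{il}\langle u_i,u_l\rangle .
$$
Only light nodes belong to $\mathcal T$, so Lemma 2 applies with $\bar d\le\min(q,n_0)$. It gives
$$
\frac{\mathbb E[\|\mathbf A_2\|_F^2\mathbf 1_{\mathcal G}]}{n_0}
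\lesssim\frac{n_0+q}{n_0^2}\Big(\min(q,n_0)\,\delta^2+\frac{\|\Gamma\|I}{n_0}\Big)
\lesssim\frac{\delta^4}b+\frac{(n_0+q)\|\Gamma\|}{n_0^2}\cdot\frac{\delta^2}{b\Lambda}.
$$
The first norm bound in (B.8) gives $(n_0+q)\|\Gamma\|/n_0^2\lesssim\delta^2(1+q/n_0^2)$. The second, with $d_{\max}+1\le q$ and (B.5), bounds the same quantity by a constant times $\delta^2(1+d_{\max}/n_0)$. It is therefore $O(\Lambda\delta^2)$, and we conclude that $\mathbb E[\|\mathbf A\|_F^2\mathbf 1_{\mathcal G}]/n_2\lesssim\delta^4/b$.

Steps 2 and 3 give $\mathbb E[T_D\mathbf 1_{\mathcal G}]\lesssim\delta^2b^{-1/2}$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1(a).* Each tested pair $(i,j)$ has $i\in\mathcal T$ and $j\notin\mathcal T$ with probability at least $1/4$. Thus $\sum_{i\in\mathcal T}|\mu_i|^2$ lies in $[0,\delta^2]$ and has mean at least $\delta^2/4$. It follows that $\mathcal T$ is good with probability at least $1/7$. Some one of the $k$ draws is therefore good with probability at least $1-(6/7)^k$.

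Condition on the draws and take the first good one. Proposition 1 gives $I(Q)\le n_1D_F^2/(b\Lambda)$, so Lemma 6 applies. Use Lemmas 5 and 6 with $t=b^{-1/3}$, and then (B.1) with $\alpha'=\alpha/k$. The p-value exceeds $\alpha/k$ with probability at most $Ck\alpha^{-1}b^{-1/6}$.

For the last assertion, comparison with $\mathbf N_q(0,\operatorname{diag}\Sigma)$ gives
$$
\mathcal K\le\tfrac12\log\Big(\prod_i\Sigma_{ii}\big/\det\Sigma\Big)\le\tfrac q2\log\kappa .
$$
Hence $b\mathcal K/D_F^2\le n_0\log\kappa$. ∎

*Proof of Corollary 1 and Remark 1.* Each row of $\Omega_{\mathcal C}$ has norm at most $\kappa$, and $\omega_{ii}\in[1,\kappa]$. Non-adjacent pairs of heavy nodes therefore contribute at most $\kappa^2aq/n_0$ to $\Delta^2$. By symmetry and Lemma 3, the other pairs contribute an amount of order $D_F^2$. Thus $\Delta^2\gtrsim D_F^2$ always, and $\Delta^2\asymp D_F^2$ when $\Delta^2\ge2\kappa^2aq/n_0$. The corollary follows from the two parts of Theorem 1.

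For Remark 1, let $\lambda_j\ge c$ be the eigenvalues of $\Sigma^{1/2}\Omega^\circ\Sigma^{1/2}$. Then
$$
2\mathcal K\le\sum_j(\lambda_j-1-\log\lambda_j)\le\sum_j\frac{(\lambda_j-1)^2}{\lambda_j}\le\frac{\|\Omega^\circ-\Omega_{\mathcal C}\|_F^2}{c}\le\frac{\kappa^2\Delta^2}{c}.\qquad∎
$$

### B.4 Proofs for strong and union alternatives

*Proof of Theorem 2(a).* Here $\nu_i=n_0-d_i\ge n_0/2$. Put $t=(2+\eta/2)\log m$.

Let $E_i$ be the event that some term of $T_S$ with first index $i$ exceeds $t$. The residual of $y_j$ on $y_{N_i}$ is $\mathcal F_i$-measurable. Under $QK_i$, the variable $1-\hat\rho_{ij}^2$ therefore has the $\mathrm{Beta}((\nu_i-1)/2,1/2)$ law, which stochastically dominates $\mathrm{Beta}((\nu_i-1)/2,1)$. Hence $(QK_i)(E_i)\le|B_i|e^{-t/2}$. Apply Lemma 1 with $\lambda=(\eta/4)\log m$ and sum over $i$. By Proposition 1,
$$
Q(T_S>t)\le\frac{I(Q)+me^{\lambda-t/2}}{\lambda}\le\frac{n_0\mathcal K/L+1}{(\eta/4)\log m}\longrightarrow0 .
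$$

For the observed data, take a pair attaining $D_S$. Put $x=\rho_{ij}^2/(1-\rho_{ij}^2)$, and define $\hat x$ in the same way from $\hat\rho_{ij}$. Normal regression theory gives
$$
\hat x\overset d=(\sqrt x\,\chi_{\nu_i}+g)^2/\chi^2_{\nu_i-1},
$$
where $g$ is standard normal. Since $\nu_i\to\infty$ and $\nu_ix\ge D_S\to\infty$, we have $\hat x/x\to1$ in probability. By concavity, $\log(1+\hat x)\ge\min(1,\hat x/x)\log(1+x)$. Thus $T_S(\mathbf W)\ge(1-o_P(1))D_S$, and $\mathbb P(T_S(\mathbf W)\le t)\to0$. Apply (B.1). ∎

*Proof of Theorem 3.* Choose $k$, and then $b$, so that the bound of Theorem 1(a) at level $\alpha/2$ is at least $1-\epsilon$. This handles the members of the sequence that lie in $\Theta_1(b)$. Theorem 2(a) handles the others. ∎

*Proof of Remark 2.* The preceding arguments use only the law of the fixed columns of a copy and the value of $I(Q)$. If $G$ has no edges, the $K_i$ commute and one sweep gives $I(Q)=0$.

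In general, the powers of a product of finitely many orthogonal projections converge strongly to the projection onto the intersection of their ranges (Halperin, 1962). Apply this in $L^2(\pi)$ to the forward and the reversed sweeps. Since the $K_i$ are $L^1(\pi)$ contractions, the convergence extends to $L^1(\pi)$. As $L\to\infty$, the law of a copy therefore converges in total variation to a law that is invariant under every $K_i$, $i\in\mathcal T$. This limit has $I=0$ and the same marginal on the fixed columns. ∎

### B.5 Lower bounds on the separation rate

Let $P_\Sigma$ denote the law of $\mathbf W$ when its rows have covariance $\Sigma$.

**Lemma 7.** *Let $\bar P$ be a finite mixture of laws $P_{\Sigma_l}$. Every level-$\alpha$ test $\phi$ based on $\mathbf X$ satisfies $\inf\mathbb E\phi\le\alpha+\mathrm{TV}(\bar P,P_{\mathbf I})$, where the infimum is over populations with $\Omega_{\mathcal C}^{-1}\in\{\Sigma_l\}$.*

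*Proof.* Let $\mathbf X_{\mathcal H}$ be standard Gaussian, and set $\mathbf X_{\mathcal C}=[\mathbf 1_n,\mathbf X_{\mathcal H}]\mathbf B+\mathbf E$, where $\mathbf E$ has independent $\mathbf N_q(0,\Sigma)$ rows. For each $\mathbf B$, this population has $\Omega_{\mathcal C}^{-1}=\Sigma$, and it satisfies $H_0$ when $\Sigma=\mathbf I$.

Give $\mathbf B$ independent $\mathbf N(0,v)$ entries. Given $\mathbf X_{\mathcal H}$, the coordinates of $\mathbf X_{\mathcal C}$ in the column space of $[\mathbf 1_n,\mathbf X_{\mathcal H}]$ are independent of $\mathbf W$. After division by $\sqrt v$, they converge in total variation as $v\to\infty$ to a nondegenerate Gaussian law that does not depend on $\Sigma$. The distance between the null and alternative mixtures for $\mathbf X$ thus tends to $\mathrm{TV}(\bar P,P_{\mathbf I})$. ∎

*Proof of Theorem 1(b).* **Step 1: the prior.** Put $r=\lfloor q/2\rfloor\ge q/3$. By averaging, there are disjoint sets $V_1,V_2$ of size $r$ with $|\mathcal S\cap(V_1\times V_2)|\ge\zeta r^2$. Call a perfect matching between them *admissible* if it contains at least $\zeta r/2$ pairs of $\mathcal S\cap(V_1\times V_2)$. For a uniform matching, this count has mean at least $\zeta r$ and is at most $r$. So the matching is admissible with probability at least $\zeta/2$.

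Choose a uniform admissible matching with independent uniform signs, and let $\mathbf P$ be its signed permutation matrix. Let $\Sigma_{\mathbf P}$ be the identity plus the off-diagonal blocks $\rho\mathbf P$ and $\rho\mathbf P^\top$. Here $\rho^2=a/n_0$, and $a\le1/2$ is small enough that $(1+\sqrt a)/(1-\sqrt a)\le\kappa$.

Each matched pair is independent of all other variables, so $|\rho_{ij}|=\rho$ for matched tested pairs. Hence $D_F^2\ge a\zeta q/(6n_0)$, and these alternatives belong to $\Theta_1(a\zeta/6)$.

**Step 2: the second moment.** Let $\ell_{\mathbf P}$ be the likelihood ratio with respect to $P_{\mathbf I}$. Gaussian integration gives
$$
\mathbb E_{\mathbf I}\,\ell_{\mathbf P}\ell_{\mathbf P'}=\det\big(\mathbf I-(\Sigma_{\mathbf P}-\mathbf I)(\Sigma_{\mathbf P'}-\mathbf I)\big)^{-n_0/2}=\det(\mathbf I-\rho^2\mathbf P^\top\mathbf P')^{-n_0}.
$$
Given the two matchings, the cycles of $\mathbf P^\top\mathbf P'$ have independent uniform signs. After averaging over signs, a cycle of length $l$ contributes the factor
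$$
w_l=\tfrac12\big[(1-\rho^{2l})^{-n_0}+(1+\rho^{2l})^{-n_0}\big].
$$
Expanding in powers of $\rho^{2l}$ and using $n_0\rho^{2l}\le a^l$, we get $1\le w_l\le(1-a^{2l})^{-1}$. In particular, $\sum_l(w_l-1)\le2a^2$.

The cycle counts $C_l$ of a uniform permutation have joint factorial moments $\mathbb E\prod_l(C_l)_{j_l}=\prod_ll^{-j_l}\,\mathbf 1\{\sum_llj_l\le r\}$. Hence
$$
\mathbb E\prod_lw_l^{C_l}\le\exp\Big(\sum_l\frac{w_l-1}{l}\Big)\le e^{2a^2}.
$$
Since $\prod_lw_l^{C_l}-1\ge0$, conditioning both matchings to be admissible increases its mean by a factor of at most $4/\zeta^2$. Thus $\chi^2(\bar P\|P_{\mathbf I})\le4\zeta^{-2}(e^{2a^2}-1)$. Choose $a$ so that this is less than $(\beta-\alpha)^2$, and apply Lemma 7. ∎

*Proof of Theorem 2(b).* Choose $\rho$ with $-n_0\log(1-\rho^2)=(2-\eta/2)\log m$. The set $\mathcal S'$ gives $m'=m^{1-o(1)}$ unordered pairs. For each such pair, let $\Sigma_{ij}=\mathbf I+\rho(e_ie_j^\top+e_je_i^\top)$, with likelihood ratio $\ell_{ij}$. These alternatives eventually belong to $\Theta_2(2-\eta)$.

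Under $P_{\Sigma_{ij}}$, the variable $\log\ell_{ij}$ has mean $(1-\eta/4)\log m$ and variance $n_0\rho^2\le2\log m$. With $t=m^{1-\eta/8}$, Chebyshev's inequality gives $P_{\Sigma_{ij}}(\ell_{ij}>t)\to0$.

For distinct pairs, $\mathbb E_{\mathbf I}\ell_{ij}\ell_{i'j'}=1$. This is immediate for disjoint pairs. If the pairs share a node, condition on its column; the two ratios are then independent and each has mean one.

Let $\bar\ell$ be the average of the $\ell_{ij}$, and let $\bar\ell_t$ be the average of $\ell_{ij}\mathbf 1\{\ell_{ij}\le t\}$. Then
$$
\mathbb E_{\mathbf I}\bar\ell_t\to1,\qquad\mathbb E_{\mathbf I}\bar\ell_t^{\,2}\le1+t/m'\to1,\qquad\mathbb E_{\mathbf I}|\bar\ell-\bar\ell_t|\to0 .
$$
Hence $\bar\ell\to1$ in $L^1(P_{\mathbf I})$, and Lemma 7 completes the proof. ∎
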